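# Influence Maximization beyond Main Memory: Near-Optimal Space Bounds for Few Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization selects $k$ nodes of a network so that a cascade started from them is as large as possible in expectation. The *TIM* algorithm of Tang, Xiao, and Shi approximates the optimum in near-linear time for fixed $k$, provided that the network is in main memory. Its authors ask how to handle networks that are too large for one machine.

This paper determines, up to an $n^{o(1)}$ factor, how much memory is needed when the edges of a directed $n$-node network can be scanned only $o(\sqrt{\log n})$ times, in worst-case order. Fix $\delta>0$, and let $\alpha\ge2$ and $\alpha k\le n^{1-\delta}$. On the negative side, obtaining a $1/\alpha$ fraction of the optimum under the *independent cascade (IC)* model requires $n^{2-o(1)}/(\alpha k)$ bits. The same bound holds for the total communication of distributed algorithms with $o(\sqrt{\log n})$ rounds and a worst-case partition of the edges. On the positive side, a variant of *TIM* attains this ratio in one pass with $O(n^2\log^4 n/(\alpha k))$ bits. Hence, for fixed $k$ and this number of passes, near-linear memory cannot guarantee even an $n^{-0.99}$ fraction of the optimum under the IC model. Under the *linear threshold (LT)* model, near-linear memory and one pass yield a $1-1/e-\varepsilon$ fraction for any fixed $\varepsilon>0$.

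## 1. Introduction

Consider a social network $G$ with $n$ nodes and $m$ edges, together with a random process by which active nodes activate their neighbors. The goal of *influence maximization* is to choose $k$ initial nodes that lead to the most activations in expectation. The standard application is viral marketing, in which the chosen nodes are the customers who receive a product first.

Kempe et al. [11] show that a greedy method is $(1-1/e-\varepsilon)$-approximate under the IC and LT models. Borgs et al. [6] make the running time near-linear in the size of $G$ by searching backwards from random nodes. Tang et al. [15] develop this idea into *TIM*, which runs in $O(k(m+n)\log n/\varepsilon^2)$ expected time and supports the more general *triggering model*. Recently, Seddighin [14] and Zhang [17] have removed the factor $k$.

These algorithms visit the adjacency lists of $G$ in an unpredictable order, and thus rely on having $G$ in memory. Tang et al. close their paper by proposing a distributed version of *TIM* for larger graphs. Ideally, such a version would scan the edges a few times, or communicate for a few rounds, and extract a small summary from which good seeds can be chosen.

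The strongest obstacle that we know of is due to Chen et al. [7], who prove that deciding directed reachability in $o(\sqrt{\log n})$ passes takes $n^{2-o(1)}$ bits. Their result does not settle our question. An influence maximization algorithm may lose a factor in quality, and it may select any nodes, including those in the interior of a hard instance. The edges that conceal a path also tend to make those interior nodes influential.

**Our Contributions.** We construct networks that are hard to summarize, and in which the nodes that an algorithm can find have little influence on average. We also show that the resulting bound is nearly attained. Specifically:

1. Under the IC model on directed networks, with worst-case edge order and $\alpha k\le n^{1-\delta}$, every $1/\alpha$-approximate algorithm with $o(\sqrt{\log n})$ passes needs $n^{2-o(1)}/(\alpha k)$ bits. The bound extends to distributed algorithms with as many rounds (Theorem 1). It uses no complexity assumption.

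2. For $\alpha\ge2$ and $\alpha k\le n$, one pass and $O(n^2\log^4n/(\alpha k))$ bits suffice. For fixed $\varepsilon$, the ratio $1-1/e-\varepsilon$ is attained with $O(n^2\log^4n/k)$ bits under the IC model, and with $O(n\log^4n)$ bits under the LT model (Theorem 2).

3. In the range where both results apply, the memory needed for IC networks with at most $m\ge n^{1+\delta}$ edges is $\min\{m,n^2/(\alpha k)\}\cdot n^{\pm o(1)}$ (Corollary 1). On sparse networks, therefore, storing the entire input is nearly optimal.

## 2. Preliminaries

This section defines the problem and reviews the two lines of work on which we build. Logarithms are to base 2, $[a]$ denotes $\{0,\dots,a-1\}$, and $n$ is assumed to be sufficiently large.

### 2.1 Problem Definition

In the triggering model [11], each node $v$ independently draws a *triggering set* $T_v$ of incoming neighbors. The edges from $T_v$ to $v$ are *live*. Under the IC model, each edge is live independently with a given probability. Under the LT model, $T_v$ has at most one member, chosen according to edge weights whose sum is at most 1. Probabilities and weights are binary fractions with $O(\log n)$ bits.

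The *spread* $I(S)$ of a seed set $S$ is the number of nodes reachable from $S$ along live edges. Let $OPT$ be the maximum of $\mathbb E[I(S)]$ over sets of $k$ nodes. A randomized algorithm is *$1/\alpha$-approximate* if its output has expected spread at least $OPT/\alpha$, averaged also over the algorithm's coins.

We consider two ways of accessing $G$.

- An *$r$-pass algorithm* reads the edge list $r$ times, in a worst-case order fixed in advance. Its cost is its memory in bits.
- In an *$(r,C)$-protocol*, the edges are divided among a sequence of machines. In each of $r$ rounds, the machines take turns writing self-delimiting messages on a shared board. At most $C$ bits are written in total. The final board, called the *transcript*, determines the output.

Local computation in a protocol is unrestricted. Protocols are deterministic unless called randomized, in which case they may use shared coins. An $r$-pass algorithm with $s$ bits yields an $(r,rqs)$-protocol on $q$ machines, since each machine can post the memory state after reading its edges.

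### 2.2 Tang et al.'s Method

The *reverse reachable (RR) set* of a node consists of all nodes that reach it along live edges. A *random RR set* is that of a uniformly random node. *TIM* first computes a lower bound on $OPT$, which determines a sample size $\theta$. It then generates $\theta$ random RR sets and greedily selects seeds that intersect as many as possible. Let $F(S)$ be the fraction of these sets that $S$ intersects.

**Lemma 1** ([15, Lemma 3 and Section 4.2], with a union bound). *Let $\lambda=(8+2\varepsilon)n\big(2\ln n+\ln\binom nk+\ln2\big)/\varepsilon^2$. Under the triggering model, if $\theta\ge\lambda/OPT$, then with probability at least $1-n^{-2}$, every set $S$ of $k$ nodes satisfies $|nF(S)-\mathbb E[I(S)]|<\varepsilon\,OPT/2$.*

### 2.3 Chen et al.'s Method

Chen et al. [7] construct graphs that connect inputs to outputs according to a permutation which few-pass algorithms cannot identify. Assadi and Sundaresan [3] develop the method further. A permutation is decomposed into simple layers, and each layer is encoded by a small part of a dense graph. The location of that part is concealed by a construction that withstands one pass fewer. We adopt this recursion, as well as the use of exclusive-or to amplify hardness.

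Two standard tools are needed. A *switch layer* on $\{0,1\}^d$ pairs the strings that differ only in one designated bit, and exchanges some of the pairs.

**Lemma 2** (Beneš [5]). *For $d\ge1$, every permutation of $\{0,1\}^d$ is a composition of $2d-1$ switch layers whose designated bits do not depend on the permutation.*

A matching is *induced* if no other edge joins two of its endpoints. The appendix proves the next lemma using the geometric idea of Alon et al. [1].

**Lemma 3.** *There is a constant $c\ge2$ such that the following holds with $g=2^{c\sqrt{\log n}}$. For each positive integer $h\le n$, there is a bipartite graph whose edges are partitioned into $h$ induced matchings of size $2h$. Each side has $N$ nodes, where $N$ is a power of two and $4h\le2N\le gh$.*

## 3. Proposed Construction

Our hard networks have two components.

1. **Routers.** These hide a permutation while ensuring that every node reaches only a few others. To this end, wires travel in *bundles*. The dense graph is split into many small blocks, and each bundle enters one secretly chosen block at a time.
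2. **A hidden tree.** Two routers encode a binary tree. Its root has a very large spread, but a typical node does not.

Table 1 collects the notation. The proofs are given in the appendix.

| Notation | Description |
|---|---|
| $r$, $C$ | the number of rounds and the total communication |
| $w$, $h$ | the number of bundles and of wires per bundle (powers of two) |
| $\Lambda$ | a bound on the number of nodes reached inside a router |
| $\gamma$ | a bound on the number of output bundles reached by a node |
| $g$ | the factor $2^{c\sqrt{\log n}}$ of Lemma 3 |
| $t$ | $\lceil10\log n\rceil$ |

**Table 1: Notation.**

### 3.1 Routers

All edges in this section have probability 1. The elements of $[w]\times[h]$ are *wires*, and $\{i\}\times[h]$ is the $i$-th *bundle*. A permutation of the wires is *bundled* if it maps each bundle onto a bundle.

**Definition 1 (Router).** *A $(w,h,\Lambda,\gamma)$-router for a bundled permutation $\pi$ is a directed graph with at most $w\Lambda$ nodes, including an input and an output for each wire, such that:*

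- *(R1) the input of wire $x$ reaches the output of wire $\pi(x)$, and no other output;*
- *(R2) each node reaches at most $\Lambda$ nodes, and so do the inputs of any one bundle taken together;*
- *(R3) each node reaches outputs in at most $\gamma$ bundles.*

**Definition 2 (Hiding Family).** *A family assigns to each bundled permutation $\pi$ a distribution $\mathcal D(\pi)$ over routers for $\pi$, with their edges divided among machines. The nodes, inputs, outputs, and machines are fixed. The family is $(r,C,\eta)$-hiding if, for every $(r,C)$-protocol and all $\pi,\pi'$, the transcripts under $\mathcal D(\pi)$ and $\mathcal D(\pi')$ are within total variation distance $\eta$.*

Hiding persists inside a larger network. Once the inputs of the other machines are fixed, their messages are determined by the board. Hence, changing the permutations of $s$ independently drawn routers moves the transcript by at most $s\eta$. We call this the *replacement property*.

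**Lemma 4.** *Arrange $s$ routers with parameters $(w,h,\Lambda,\gamma)$ in a row. Add any edges that lead from the outputs of a bundle to the inputs of the same bundle in the next router. The result satisfies (R2) and (R3), with $\gamma s\Lambda$ in place of $\Lambda$. If each output is joined to exactly the input of the same wire, the result is a router for the composed permutation.*

Our main technical result is the following.

**Lemma 5.** *Let $0\le r\le\sqrt{\log n}$, $w\ge2^r$, $whg^r\le n$, and $t\le C\le wh^2/40$. There is a family of $(w,h,2hg^{3r},2^r)$-routers on at most $g^r$ machines that is $(r,C,g^rn^{-8})$-hiding.*

For small $r$, such a router has roughly $wh$ nodes, each reaching roughly $h$ others. It therefore has at most roughly $wh^2$ edges, and it resists protocols that send almost that many bits.

### 3.2 Hiding a Switch Layer

By Lemma 2, it suffices to hide one switch layer. Let $W=w/2$. Group the bundles into $W$ pairs, called *cables*, so that every switch lies within a cable. Rename the wires as $(i,j,a)\in[W]\times[h]\times\{0,1\}$, where $i$ is the cable and $j$ is the switch. The layer is then
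$$(i,j,a)\mapsto(i,j,a\oplus x_{ij})$$
for some $x\in\{0,1\}^{W\times h}$.

Take the graph of Lemma 3, and identify each of its sides with $[N]$. We use smaller routers with $W$ bundles of $2N$ wires, named $(i,u,a)\in[W]\times[N]\times\{0,1\}$. The wires with $u<h$ are called *main*.

**One Stage.** A stage consists of two such routers, $P$ and $Q$, a *table*, and a *key*.

1. The table has an independent uniform bit $M(b,e)$ for each block $b\in[W]$ and each edge $e=(u,v)$ of the bipartite graph. For $a\in\{0,1\}$, we join output $(b,u,a)$ of $P$ to input $(b,v,a\oplus M(b,e))$ of $Q$.
2. The key consists of a shift $s\in[W]$, one of the $h$ induced matchings, and, for each block $b$, an ordering $e_{b,0},\dots,e_{b,2h-1}$ of that matching. These choices are uniform and independent. Write $e_{b,j}=(u_{b,j},v_{b,j})$.
3. For $j<h$ and $b=(i+s)\bmod W$, the permutation of $P$ sends $(i,j,a)$ to $(b,u_{b,j},a)$. The permutation of $Q$ sends $(b,v_{b,j},a)$ to $(i,j,a)$. Both maps are extended to bundled permutations by a fixed rule.

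Since the matching is induced, the main input $(i,j,a)$ reaches exactly one main output, namely $(i,j,a\oplus M(b,e_{b,j}))$. We say that switch $(i,j)$ *reads* the bit $M(b,e_{b,j})$.

Only half of the matching is read. As a consequence, each bit that is read remains uncertain even when all the others are disclosed. Define the *bias* of a bit $X$ as $|\Pr[X=0]-\Pr[X=1]|$.

**Lemma 6.** *Suppose that the table is drawn, independently of the key, from a distribution with entropy at least $2Wh^2-Wh^2/10$. Fix a switch. Conditioned on the key and on the bits read by all other switches, the bit read by this switch has expected bias at most $1/2$.*

**The Whole Layer.** We arrange $t$ stages with independent tables and keys in a row. Each main output of a stage is joined to the same main input of the next. The inputs of the layer are the main inputs of the first stage, and its outputs are the main outputs of the last.

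Let $y_{ij}$ be the exclusive-or of the $t$ bits read by switch $(i,j)$, and let $z=x\oplus y$. We modify the permutation of the last $Q$ so that it also adds $z_{ij}$ to the last coordinate of each main wire $(i,j,a)$. Given the keys and $z$, the $2t$ routers are drawn independently from their family.

The edges defined by each table are held by a separate machine. These $t$ machines precede those of the routers. Throughout, edges that involve no random choice are given to the first machine.

**Lemma 7.** *Let $wh\le n$ and $t\le C\le wh^2/40$. Suppose that the smaller routers come from an $(r-1,C,\eta')$-hiding family with parameters $(W,2N,\Lambda',\gamma')$.*

1. *If the layer $x$ is a bundled permutation, the construction is a $(w,h,2t\gamma'\Lambda',2\gamma')$-router for it.*
2. *For any $x$ and $x'$, the transcripts of an $(r,C)$-protocol are within distance $4t\eta'+n^{-9}$.*

### 3.3 The Hidden Tree

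Let $w\ge4$, and take a family from Lemma 5, with $\Lambda=2hg^{3r}$. A permutation of $[w]$ acts on wires by permuting the bundles. Choose a uniform *mask* $\xi\in[w/4]$ and an independent uniform permutation $\rho$ of $[w]$. With $\oplus$ denoting bitwise exclusive-or, define
$$\pi(i)=\Big(\big((i\oplus2\xi)+1\big)\bmod w\Big)\oplus\xi .$$
The network is built as follows.

1. Draw $P_1$ from $\mathcal D(\rho)$ and $P_2$ from $\mathcal D(\pi\rho^{-1})$, independently and on separate machines. Join the outputs of $P_1$ to the inputs of $P_2$, wire by wire.
2. For each $i\in[w]$, create a *hub* $i$ that points to $\Lambda$ leaves of its own. All outputs of bundle $i$ of $P_2$ point to this hub.
3. For $i<w/4$, let hub $i$ point to all inputs of bundles $2i$ and $2i+1$ of $P_1$.

Call $i\oplus\xi$ the *label* of hub $i$. By the definition of $\pi$, a hub with label $l<w/4$ leads to the hubs with labels $2l+1$ and $2l+2$. The other hubs lead to no further hub. Thus, the labels $0,\dots,w/2$ form a binary tree.

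**Example 1.** Let $w=8$. If $\xi=0$, the root is hub 0, and it leads to hubs 1 and 2. If $\xi=1$, the root is hub 1, and it leads to hubs 0 and 3. The edges outside the routers are identical in the two cases. $\square$

**Lemma 8.** *Every network constructed above has $OPT\ge w\Lambda/2$. For every $(r,C)$-protocol, the spread of the output has expectation at most $54\cdot2^rk\Lambda\log w$ over the random network. This remains true if isolated nodes are added.*

### 3.4 Putting It Together

We choose $w$ slightly larger than $\alpha k$, and then make $h$ as large as the number of nodes permits.

**Theorem 1.** *Let $r\ge1$, $\alpha\ge1$, and $\Gamma=g^{9r}=2^{O(r\sqrt{\log n})}$. Suppose that $\alpha k\le n/\Gamma$. Under the IC model, every randomized $1/\alpha$-approximate $r$-pass algorithm uses at least*
$$\frac{n^2}{\alpha k\,\Gamma}$$
*bits of memory. Every randomized $1/\alpha$-approximate $r$-round protocol on $\lfloor2g^r\rfloor$ machines communicates at least as many bits. Both statements hold even for directed networks with at most $n^2/(\alpha k)$ edges, all of probability 1.*

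When $r=o(\sqrt{\log n})$, we have $\Gamma=n^{o(1)}$.

## 4. Extensions

This section shows that Theorem 1 is nearly tight, and carries it over to two restricted classes of networks.

### 4.1 A Matching One-Pass Algorithm

Our algorithm collects several independent draws of each triggering set during the pass, and afterwards runs a variant of *TIM* on them. We need to limit both the size of each draw and the number of draws per node.

**Size of a Draw.** Let the *$\Delta$-truncated model* retain only the first $\Delta$ members of each triggering set, in the order of the edge list. Truncation never increases a spread. It may destroy the independence of edges, but the result is still a triggering model, so Lemma 1 applies to it.

An RR set that is changed by truncation still has at least $\Delta$ nodes, and so random seeds have a fair chance of intersecting it. Tang et al. use random seeds in a similar way to bound $OPT$ from below.

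**Lemma 9.** *The optimum $OPT_\Delta$ of the truncated model is at least $\frac14\min\{1,k\Delta/n\}\cdot OPT$. If $0<\varepsilon\le1/2$ and $\Delta\ge2n\ln(1/\varepsilon)/(\varepsilon k)$, then $OPT_\Delta\ge(1-\varepsilon)OPT$.*

**Number of Draws.** Sadeh et al. [13] observe that RR methods need $O(k\log n/\varepsilon^2)$ draws per node. This factor $k$ would cancel the saving from truncation. Guo et al. [8] shorten searches by stopping them at seeds chosen in advance, and Zhang [17] bounds their total cost by choosing those seeds at random. We use the same idea, but repeat it so as to bound the load on every node.

A search *stopped at $H$* starts with a list that contains one uniformly random node, and processes the list in order. It halts upon processing a node of $H$. Any other node $v$ is *expanded*: we take an unused draw of $T_v$ and append its unlisted members in a fixed order. Let $f_H(v)$ be the probability that $v$ is expanded.

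**Algorithm 1: LowLoadTIM $(k,\varepsilon)$**

1. Let $B=\lceil6\log n\rceil$, $j=\lfloor\varepsilon k/B^2\rfloor$, $H=\emptyset$, and $\tau=1$.
2. If $\tau\le1/n$, go to Line 5. Otherwise, let $U$ be the set of all nodes.
3. Repeat the following $B$ times, or until $U$ is empty:
   - Add $j$ independent uniform samples from $U$ to $H$.
   - Estimate $f_H$ from $\lceil c'\log n/\tau\rceil$ new stopped searches, where $c'$ is a large constant.
   - Remove from $U$ every node whose estimate is at most $3\tau/8$.
4. If $U$ is empty, halve $\tau$ and go to Line 2.
5. Let $LB=(j+1)n\tau/8$, and run $\theta=\lceil\lambda/LB\rceil$ new stopped searches.
6. Extend $H$ to $k$ nodes by greedily covering the RR sets from Line 5 that avoid $H$. Return the result.

**Lemma 10.** *Let $0<\varepsilon\le1/2$. Under any triggering model, with probability at least $1-1/n$, Algorithm 1 uses $O(\varepsilon^{-3}\log^3n)$ draws at each node and returns a set with expected spread at least $(1-1/e-2\varepsilon)OPT$.*

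Combining the two lemmas gives our upper bounds.

**Theorem 2.** *Let $0<\varepsilon\le1/2$, $\alpha\ge2$, and $\alpha k\le n$. There are one-pass algorithms, running in time polynomial in $n$ and $1/\varepsilon$, that attain the following ratios with probability at least $1-1/n$.*

| Model | Ratio | Memory in bits |
|---|---|---|
| IC | $1/\alpha$ | $O\big(n^2\log^4n/(\alpha k)\big)$ |
| IC | $1-1/e-\varepsilon$ | $O\big(\varepsilon^{-4}\log(1/\varepsilon)\cdot n^2\log^4n/k\big)$ |
| LT | $1-1/e-\varepsilon$ | $O\big(\varepsilon^{-3}n\log^4n\big)$ |

*The first algorithm is also $1/\alpha$-approximate in the sense of Section 2.1.*

### 4.2 Sparse Networks and Uniform Probabilities

The networks of Theorem 1 become sparser as $\alpha$ grows. This yields the dependence on $m$.

**Corollary 1.** *Fix $\delta>0$. Let $1\le r=o(\sqrt{\log n})$, $\alpha\ge2$, $\alpha k\le n^{1-\delta}$, and $m\ge n^{1+\delta}$. On directed IC networks with at most $m$ edges, the least memory of a $1/\alpha$-approximate $r$-pass algorithm is*
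$$\min\Big\{m,\ \frac{n^2}{\alpha k}\Big\}\cdot n^{\pm o(1)}.$$

Moreover, the lower bound does not depend on edges that are always live.

**Corollary 2.** *Fix $\delta>0$ and $p\in(0,1]$. Let $1\le r=o(\sqrt{\log n})$ and $\alpha k\le n^{1-\delta}$. A $1/\alpha$-approximate $r$-pass algorithm needs $n^{2-o(1)}/(\alpha k)$ bits even on directed IC networks in which every edge has probability $p$.*

## 5. Theoretical Comparisons

**Comparison with Reachability Bounds.** For constant $\alpha k$, Theorem 1 gives the same memory bound as Chen et al. [7], over the same range of passes. Our contribution is the dependence on $\alpha$ and $k$. One could limit the reach of interior nodes by using about $\alpha k$ copies of a reachability instance with $n/(\alpha k)$ nodes. A black-box reduction of this kind gives at most $n^2/(\alpha k)^2$, which is below $n$ once $\alpha k>\sqrt n$. Our bound is larger by a factor of about $\alpha k$, because the secret shifts force a protocol to describe nearly all blocks.

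**Comparison with Maximum Coverage.** Maximum coverage corresponds to propagation that lasts one step. For $n$ sets whose incidences arrive in any order, one pass and near-linear memory give the ratio $1-1/e-\varepsilon$ [4]. Estimating the optimum within a factor $\alpha$ in one pass takes $\tilde\Theta(n/\alpha^2)$ space [10]. Our results show that longer cascades are polynomially more expensive under the IC model, whereas near-linear memory remains sufficient under the LT model.

**Comparison with Unrestricted Passes.** Some limit on $r$ is necessary in Theorem 1. If Algorithm 1 spends a separate pass on each draw, it needs only $\tilde O(n)$ bits for fixed $\varepsilon$, at the price of $\tilde O(n)$ passes.

## 6. Additional Related Work

Multi-pass lower bounds for reachability were obtained before [7] by Guruswami and Onak [9] and by Assadi and Raz [2]. Lucier et al. [12] study the estimation of influence in MapReduce and in a query model. Wang et al. [16] reduce the space used by parallel influence maximization on undirected networks. Theorem 1 does not restrict methods for undirected networks, nor does it restrict distributed algorithms that can afford to transmit the entire graph.

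## 7. Conclusion

This paper shows how far influence maximization can be moved out of main memory with $o(\sqrt{\log n})$ passes over a worst-case edge list. For directed IC networks, $\alpha\ge2$, and $\alpha k\le n^{1-\delta}$, the memory required for ratio $1/\alpha$ is $n^{2\pm o(1)}/(\alpha k)$. A one-pass variant of *TIM* attains this bound. It remains open whether polylogarithmically many passes, or a random edge order, allow substantially less memory.

## Appendix

**Proof of Lemma 3.** Let $L=2^{\lceil\sqrt{\log n}\rceil+1}$, and let $d$ be the least positive integer with $(L/2)^d\ge4hdL^2$. Then $2\le d\le\sqrt{\log n}+O(1)$. Set $N=L^d$. By the minimality of $d$,
$$2h\le N\le2^{d+1}hdL^3=h\cdot2^{O(\sqrt{\log n})}.$$

Take $[L]^d$ as each side of the graph. Squared Euclidean distances between the sides take at most $dL^2$ values. Join the pairs whose squared distance equals the most frequent value $D$. This creates at least $L^{2d}/(dL^2)\ge4h(2L)^d$ edges.

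Group the edges $(u,v)$ by the sum $u+v$. There are at most $(2L)^d$ groups, and each is a matching. For distinct edges $(u,v)$ and $(u',v')$ in one group,
$$u-v'=\tfrac12(u-v)+\tfrac12(u'-v').$$
This is the midpoint of two distinct vectors of squared length $D$, so its squared length is less than $D$. Hence, every group is an induced matching.

Cut each group into pieces of size $2h$, discarding fewer than $2h$ edges per group. At least $(2L)^d\ge h$ pieces remain. Keep $h$ of them, and delete all other edges. $\square$

**Proof of Lemma 4.** A node reaches at most $\Lambda$ nodes and $\gamma$ output bundles in its own router. By (R1), the inputs of one bundle lead to the outputs of one bundle. Therefore, the node enters each later router through at most $\gamma$ bundles, and reaches at most $\gamma\Lambda$ nodes there. The same argument applies to the inputs of one bundle. The last statement follows from (R1) and the fact that there are at most $sw\Lambda$ nodes. $\square$

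**Proof of Lemma 6.** Write $\mathrm{Ent}$ for Shannon entropy, and let $\kappa$ be the key without its shift. Let $X_{b,j}=M(b,e_{b,j})$. Let $Y$ be the collection of bits $X_{b,j}$ with $j<h$, which are exactly the bits read.

The $h$ matchings partition the table. By subadditivity, the $2Wh$ bits $X_{b,j}$ have joint entropy at least $2Wh-Wh/10$ given $\kappa$. Since $Y$ consists of $Wh$ bits, the chain rule and subadditivity give
$$\sum_{b\in[W]}\ \sum_{j'=h}^{2h-1}\mathrm{Ent}(X_{b,j'}\mid Y,\kappa)\ \ge\ \tfrac9{10}Wh.$$

Let $(i,j)$ be the fixed switch, and let $Y^{b}$ be $Y$ without $X_{b,j}$. For $j'\ge h$,
$$\mathrm{Ent}(X_{b,j'}\mid Y,\kappa)\le\mathrm{Ent}(X_{b,j'}\mid Y^b,\kappa)=\mathrm{Ent}(X_{b,j}\mid Y^b,\kappa).$$
The equality holds because exchanging positions $j$ and $j'$ in the ordering of block $b$ preserves the distribution of $\kappa$. Thus, the last entropy is at least $9/10$ on average over $b$.

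The block $(i+s)\bmod W$ is uniform and independent of $(M,\kappa)$. Hence, the bit read by the switch has conditional entropy at least $9/10$. By Pinsker's inequality, a bit with bias $\beta$ has entropy at most $1-\beta^2/(2\ln2)$. It follows that $\mathbb E[\beta]\le\sqrt{(2\ln2)/10}<1/2$. $\square$

**Proof of Lemma 7.** Input $(i,j,a)$ reaches only output $(i,j,a\oplus y_{ij}\oplus z_{ij})=(i,j,a\oplus x_{ij})$, which proves (R1). The $2t$ smaller routers are connected as in Lemma 4, and the main wires of each of their bundles form two of the original bundles. This proves Part 1.

For Part 2, fix a protocol. Let $\mathbf M$ denote the tables, $\mathbf K$ the keys, and $\mathbf G$ the smaller routers. Let $\Sigma$ be the board just after the table machines have spoken in round $r$. Each message depends only on the board and on its sender's input. Therefore, for each possible board $\sigma$, the event $\Sigma=\sigma$ has the form
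$$\mathbf G\in A_0,\quad M_1\in A_1,\quad\dots,\quad M_t\in A_t,\tag{1}$$
where the sets depend only on $\sigma$.

*Step 1: the end of the last round.* Given $(\mathbf K,z)$, the routers $\mathbf G$ are independent of $\mathbf M$, and their distribution does not depend on $x$. By (1), further conditioning on $\Sigma$ merely restricts $\mathbf G$ to $A_0$. The remainder of the transcript is a function of $(\Sigma,\mathbf G)$. Hence, the transcript is obtained from $(\mathbf K,z,\Sigma)$ by a random map that does not depend on $x$. It suffices to compare this triple under $x$ and $x'$.

*Step 2: the earlier rounds.* Define $\Sigma^\circ$ in the same way as $\Sigma$, but with all smaller routers drawn independently for the identity permutation. For fixed $(\mathbf M,\mathbf K)$, each of these boards is the same function of the first $r-1$ rounds. By the replacement property, $(\mathbf K,z,\Sigma)$ and $(\mathbf K,z,\Sigma^\circ)$ are within distance $2t\eta'$. Applying this to both $x$ and $x'$ costs $4t\eta'$.

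*Step 3: the tables.* It remains to compare $(\mathbf K,x\oplus y,\Sigma^\circ)$ with $(\mathbf K,x'\oplus y,\Sigma^\circ)$. Assume first that $x$ and $x'$ differ at a single switch $(i,j)$. The keys are independent of $(\mathbf M,\Sigma^\circ)$. Given $\Sigma^\circ=\sigma$, the tables are independent and uniform on $A_1,\dots,A_t$.

Call $\sigma$ *bad* if one of these sets contains less than a $2^{-2C}$ fraction of all tables. Each bad board has probability less than $2^{-2C}$, and there are at most $2^C$ boards. Thus, $\Sigma^\circ$ is bad with probability at most $2^{-C}$.

Condition on a board that is not bad. Each table has lost at most $2C\le Wh^2/10$ bits of entropy, so Lemma 6 applies to it. Disclose the keys and all bits read by switches other than $(i,j)$. This determines every coordinate of $y$ except $y_{ij}$. The $t$ undisclosed bits remain independent, so the bias of $y_{ij}$ is the product of their biases. These biases are themselves independent across stages, and their product has expectation at most $2^{-t}$.

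The distance between a bit and its complement equals its bias. Hence, the two triples are within distance $2^{-C}+2^{-t}\le2n^{-10}$. For general $x$ and $x'$, changing the at most $n/2$ differing coordinates one at a time gives a distance of at most $n^{-9}$. $\square$

**Proof of Lemma 5.** We use induction on $r$. For $r=0$, one machine holds an edge from each input $x$ to output $\pi(x)$. The transcript is empty, so the claim holds.

Let $r\ge1$, and take $N$ from Lemma 3. The parameters $(r-1,w/2,2N,C)$ satisfy the hypotheses, because $4h\le2N\le gh$. We therefore obtain smaller routers with
$$\Lambda'\le2hg^{3r-2},\qquad\gamma'=2^{r-1},\qquad\eta'=g^{r-1}n^{-8}.$$

Given a bundled permutation, apply Lemma 2 first to the bundle indices, moving whole bundles, and then within all bundles simultaneously. This produces at most $2\log n$ switch layers. Each is a bundled permutation, and their designated bits are fixed. Construct the layers independently as in Section 3.2, on separate machines, and join them wire by wire.

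By Lemmas 4 and 7, the result is a router with $\gamma=2^r$ and
$$\Lambda\le2^r\cdot2\log n\cdot2t\gamma'\Lambda'=4^r\cdot2t\log n\cdot\Lambda'\le2hg^{3r}.$$
Here we use $g\ge4^r$ and $g\ge2t\log n$. The number of machines is at most $2\log n\,(t+2tg^{r-1})\le g^r$. Replacing the layers one at a time bounds the distance between transcripts by $2\log n\,(4t\eta'+n^{-9})\le g^rn^{-8}$. $\square$

**Proof of Lemma 8.** The hub with label 0 reaches more than $w/2$ hubs and all their leaves. Hence, $OPT\ge w\Lambda/2$.

Let $d(l)$ be the number of hubs reached by the hub with label $l$, including itself. Each hub is reached by at most $\log w$ hubs, so $\sum_ld(l)\le w\log w$. For a fixed $i$, the label of hub $i$ is an injective function of $\xi$, and so is the label of hub $\pi(i)$. Either label $l$ is thus uniform over $w/4$ values, which gives
$$\mathbb E_\xi[d(l)]\le4\log w.\tag{2}$$

We assign to each node $v$ at most $2^r$ *first hubs*:

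- If $v$ is in $P_1$, they are the hubs $\pi(\rho^{-1}(b))$, where $b$ ranges over the output bundles that $v$ reaches within $P_1$.
- If $v$ is in $P_2$, they are the hubs of the output bundles that $v$ reaches within $P_2$.
- A hub is its own first hub. Leaves and isolated nodes have none.

Without passing through a hub, $v$ reaches at most $(1+2^r)\Lambda$ nodes other than hubs. Each hub that it reaches accounts for at most $6\Lambda$ further nodes, namely the hub, its leaves, and the nodes reached from two bundles in each of the two routers. Therefore,
$$I(\{v\})\le\phi(v):=2^{r+1}\Lambda+6\Lambda\sum_l d(l),$$
where $l$ ranges over the labels of the first hubs of $v$. Note that $\phi(v)\le8\cdot2^r\Lambda w$.

Let $S$ be the output, and consider first its nodes in $P_1$. For these nodes, $\phi$ is determined by $(\xi,\rho,P_1)$. Condition on this triple, and run the protocol with $P_2$ replaced by an independent router for the identity. The output moves by at most $g^rn^{-8}\le n^{-7}$ in total variation. In the modified run, $(S,\rho,P_1)$ is independent of $\xi$. Each first hub has the form $\pi(i)$, with $i$ determined by $(v,\rho,P_1)$, so (2) applies. It follows that, in the original run,
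$$\mathbb E\Big[\sum_{v\in S\cap P_1}\phi(v)\Big]\le2^rk\Lambda\,(2+24\log w+8wn^{-7})\le27\cdot2^rk\Lambda\log w.$$

For nodes outside $P_1$, the function $\phi$ is determined by $(\xi,P_2)$. This time, condition on $(\xi,\rho,P_2)$ and replace $P_1$. The permutation $\pi\rho^{-1}$ is uniform for every value of $\xi$, so $P_2$ is independent of $\xi$. In the modified run, $(S,P_2)$ is therefore independent of $\xi$, and (2) gives the same bound. Adding the two bounds proves the lemma. $\square$

**Proof of Theorem 1.** The hypothesis implies that $g^{9r}\le n$, and hence $r\le\sqrt{\log n}$. Let $w$ be the least power of two that is at least $128\cdot2^r\alpha k\log n$. Let $h$ be the largest power of two with $8whg^{3r}\le n$. It exists because $8wg^{3r}\le\alpha kg^{4r}\le n$. Set
$$C=\frac{wh^2}{40}\ge\frac{n^2}{10240\,w\,g^{6r}}\ge\frac{n^2}{\alpha k\,g^{7r}}\ge n.$$

Lemma 5 applies to these parameters. The network of Section 3.3 has at most $4w\Lambda=8whg^{3r}\le n$ nodes, and we pad it with isolated nodes. Every out-degree is at most $2\Lambda$, so the number of edges is at most $2\Lambda n\le n^2/(\alpha k)$. It is held by at most $2g^r$ machines.

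Consider a randomized $(r,C)$-protocol. Applying Lemma 8 to each outcome of its coins bounds its expected spread on the random network by
$$54\cdot2^rk\Lambda\log n<\frac{w\Lambda}{2\alpha}.$$
Every network in the distribution has $OPT\ge w\Lambda/2$, so the protocol is not $1/\alpha$-approximate.

Finally, an $r$-pass algorithm with $s$ bits yields a protocol with at most $2rg^rs\le g^{2r}s$ bits. It therefore needs $s\ge C/g^{2r}\ge n^2/(\alpha k\Gamma)$. $\square$

**Proof of Lemma 9.** Let $S^*$ be optimal in the original model. Fix the triggering sets and a node reached by $S^*$. Let $R$ and $R'$ be the RR sets of that node before and after truncation. If $R'=R$, then $S^*$ intersects $R'$. Otherwise, some node of $R'$ has a truncated triggering set, so $|R'|\ge\Delta$. In that case, $a$ independent uniform nodes intersect $R'$ with probability at least $1-e^{-a\Delta/n}$.

For the first claim, select $S^*$ with probability $1/2$, and $k$ uniform nodes otherwise. This intersects $R'$ with probability at least $\frac12(1-e^{-k\Delta/n})\ge\frac14\min\{1,k\Delta/n\}$.

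For the second claim, if $\varepsilon k<1$, then $\Delta\ge n$ and nothing is truncated. Otherwise, let $a=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$. Select a uniform $(k-a)$-subset of $S^*$ together with $a$ uniform nodes. This intersects $R'$ with probability at least $\min\{1-a/k,\,1-e^{-a\Delta/n}\}\ge1-\varepsilon$.

In both cases, we sum over the nodes reached by $S^*$ and take expectations. The random selection is independent of the triggering sets, so its expected spread is at most $OPT_\Delta$. $\square$

**Proof of Lemma 10.** Couple each stopped search with a complete one, which lists an entire RR set. A node is expanded exactly when it is listed strictly before all listed nodes of $H$. In particular, $f_H(v)$ cannot increase when $H$ grows.

Take $j+1\le k$ independent uniform samples from $U$. For each sample, consider the event that it is listed, and strictly precedes every other sample that is listed. These events are disjoint and equally likely. Each implies that the samples intersect the RR set, which has probability at most $OPT/n$. Hence, after $j$ samples are added to $H$,
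$$\mathbb E\Big[\frac1{|U|}\sum_{v\in U}f_H(v)\Big]\le\frac{OPT}{(j+1)n}.\tag{3}$$

Line 3 is entered at most $\lceil\log n\rceil\le B$ times. There are thus at most $B^2$ batches of estimates, and $|H|\le\varepsilon k$.

Call a batch *accurate* if all its errors are at most $\tau/8$. As long as all batches are accurate, the invariant $\max_vf_H(v)\le\tau$ holds, because every node removed from $U$ has $f_H(v)\le\tau/2$. Under this invariant, the Chernoff bounds show that the next batch is accurate with probability at least $1-n^{-4}$, for large enough $c'$. An accurate batch uses $O(\log n)$ draws per node.

Consider an execution of Line 3 with $(j+1)n\tau/8>OPT$. An accurate batch removes all nodes with $f_H(v)\le\tau/4$. By (3) and Markov's inequality, the other nodes form at most half of $U$ in expectation. The probability that all batches are accurate and $U$ ends nonempty is therefore at most $n2^{-B}\le n^{-5}$. If the loop instead ends because $\tau\le1/n$, then $LB\le k\le OPT$. Altogether, with probability at least $1-n^{-2}$, Line 5 is reached with $LB\le OPT$ and $\max_vf_H(v)\le\tau$, after $O(\log^3n)$ draws per node.

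Condition on such an outcome. The number of draws at a node in Line 5 is binomial, with mean at most
$$\theta\tau\le\frac{8\lambda}{(j+1)n}+1=O(\varepsilon^{-3}\log^3n).$$
By the Chernoff bounds, all these numbers are $O(\varepsilon^{-3}\log^3n)$ with probability at least $1-n^{-2}$.

Line 6 makes the same choices as it would on the complete RR sets, since $H$ covers every set whose search was stopped. Let $S^*$ be optimal. Each greedy step closes at least a $1/k$ fraction of the remaining gap to $F(S^*)$, and there are at least $(1-\varepsilon)k$ steps. The output $S$ thus satisfies
$$F(S)\ge(1-e^{-(1-\varepsilon)})F(S^*)\ge(1-1/e-\varepsilon)F(S^*).$$
By Lemma 1, $\mathbb E[I(S)]\ge(1-1/e-2\varepsilon)OPT$ with probability at least $1-n^{-2}$. The total failure probability is at most $3n^{-2}\le1/n$. $\square$

**Proof of Theorem 2.** Let $J=O(\varepsilon^{-3}\log^3n)$ be the bound of Lemma 10. Under the IC model, maintain $J$ lists for each node $v$. When an edge $(u,v)$ arrives, flip its coin independently for each list of $v$. Append $u$ if the edge is live and the list has fewer than $\Delta$ entries. After the pass, the lists are independent draws from the truncated model, and they occupy $O(nJ\Delta\log n)$ bits.

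Run Algorithm 1 on these draws, and return an arbitrary set if some node runs out of them. Every node of a stored RR set consumes one draw, so these sets need only $O(nJ\log n)$ further bits.

With $\Delta=\lceil2n\ln(1/\varepsilon)/(\varepsilon k)\rceil$, Lemmas 9 and 10 give the ratio $1-1/e-3\varepsilon$. Rescaling $\varepsilon$ proves the second row.

For the first row with $\alpha<8$, use the second row with $\varepsilon=0.1$. For $\alpha\ge8$, take $\Delta=\lceil8n/(\alpha k)\rceil$, so that $OPT_\Delta\ge2\,OPT/\alpha$, and run Algorithm 1 with $\varepsilon=0.05$. In both cases, the ratio is at least $1.06/\alpha$ with probability at least $1-1/n$. It is therefore also at least $1/\alpha$ in expectation.

Under the LT model, choose $J$ uniform thresholds in $[0,1)$ for each node, with the same precision as the weights. Maintain the running sum of the node's incoming weights. For each threshold, record the edge, if any, at which the sum first exceeds it. This produces $J$ exact draws per node in $O(nJ\log n)$ bits, and Lemma 10 applies. $\square$

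**Proof of Corollary 1.** If $m\ge n^2/(\alpha k)$, apply Theorems 1 and 2. Otherwise, let $\alpha'=n^2/(mk)>\alpha$, so that $\alpha'k\le n^{1-\delta}$. A $1/\alpha$-approximate algorithm is also $1/\alpha'$-approximate. By Theorem 1, it needs $m/n^{o(1)}$ bits on networks with at most $m$ edges. Conversely, $\tilde O(m)$ bits suffice to store the network and run Algorithm 1, generating each draw on demand. $\square$

**Proof of Corollary 2.** Let $b=\lceil10p^{-2}\ln n\rceil$, and take a network with $\lfloor n/b\rfloor$ nodes and edges of probability 1. Replace each node by a complete directed graph on $b$ nodes, and each edge by all $b^2$ edges between the two groups. Give every edge probability $p$, and pad with isolated nodes. This transformation can be carried out while the edges are read.

Consider the event that each ordered pair within a group is joined by a live path of two edges, and that each original edge has a live copy. By the union bound, it fails with probability at most $2n^2(1-p^2)^{b-2}\le1/2$. Hence, the new optimum is at least $b/2$ times the old one.

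Conversely, map each seed to the node from which its group arose, and map padding nodes arbitrarily. The expected spread of a seed set is at most $b$ times the spread of its image, after the image is extended to $k$ nodes. A $1/\alpha$-approximate algorithm for the new networks thus yields a $1/(2\alpha)$-approximate algorithm for the old ones. Theorem 1 completes the proof. $\square$
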